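# Optimal Learning Rates for Cause-Effect Inference from Samples of Arbitrary Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classification of probability distributions when the $i$-th of $n$ training distributions is seen only through $n_i$ observations. Lopez-Paz, Muandet, Schölkopf and Tolstikhin (2015) bounded the excess risk in this problem by a Rademacher complexity plus the average of $\sqrt{\log n/n_i}$. We determine the minimax excess risk, up to universal constants, for every vector $(n_1,\dots,n_n)$ and every bound on the metric entropy of the class. The rate is an entropy sum in which each scale uses only the samples large enough to resolve it. For classes of at most polynomial entropy, it is attained by a multilevel empirical risk minimizer with no tuning parameters. The gain can be large. For a finite class and $n_i=\lfloor n/i\rfloor$, the earlier rule can be inconsistent, while the optimal rate is $\sqrt{\log n/n}$.

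## 1. Introduction

One way to decide whether $X$ causes $Y$ is to learn the answer from examples. The learner receives samples $S_1,\dots,S_n$, each drawn from the joint distribution of a different pair of variables and labeled with its causal direction. It maps each sample to its kernel mean embedding and fits a classifier to the embeddings. Lopez-Paz et al. (2015) gave this procedure a learning theory. Their main theorem says that, for Lipschitz classifiers, the price of seeing samples instead of distributions is at most of order

$$\frac1n\sum_{i=1}^n\sqrt{\frac{\log n}{n_i}},\qquad n_i=|S_i|. \tag{1}$$

Collections of cause-effect pairs come from many sources, and their sizes can differ by orders of magnitude. The average (1) is then governed by the small samples. Discarding those samples lowers (1), but leaves fewer labeled examples. This paper finds the best excess risk that a given collection of sizes allows. It can be polynomially smaller than what either choice gives, because a few large samples are enough to remove the bias of many small ones.

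### 1.1. Prior Art

The closest result is Theorem 3 of Lopez-Paz et al. (2015), restated as Theorem 1 below. Its authors conjectured that the logarithm in (1) is unnecessary. They supported the order $n_i^{-1/2}$ by a lower bound on the error of one empirical embedding, which Tolstikhin et al. (2017) extended to all estimators of an embedding. Neither lower bound concerns the excess risk.

Much of the later theory treats kernel ridge regression with a common sample size (Szabó et al., 2016; Bachoc et al., 2023). For classification, Fiedler (2026) proves an oracle inequality for support vector machines that allows unequal sizes. Its second-stage term is again an average of individual embedding errors, with a union bound over the samples. Minimax results exist for binomial mixtures, where each distribution has a single parameter. See Tian et al. (2017) and Zhang and Amini (2026) for a common size, and Lee and Kennedy (2026) for smooth populations with unequal sizes. Crammer et al. (2005) study which sources to keep when data vary in quality.

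Our learning rule uses the telescoping sum of multilevel Monte Carlo (Heinrich, 2001; Giles, 2015), a standard tool for nested expectations. Sinha and Chakrabarty (2024) minimize such a sum over a finite-dimensional set and prove upper bounds when the analyst chooses the sizes. We claim no novelty for the telescoping idea. To our knowledge, the sharp rate for prescribed sizes and general classes is new.

### 1.2. Our Contribution

First, we prove an excess risk bound in terms of a quantity $\Psi$, defined in (4), that couples the entropy of the class to the sample sizes scale by scale (Theorem 3). Second, we prove a matching lower bound for all rules that select a member of the class, using only the Gaussian kernel (Theorem 4). Together these give the minimax rate for every vector of sizes and every entropy sequence (Corollary 1). Third, with no entropy assumption, our rule obeys the bound of Lopez-Paz et al. without the factor $\log n$, up to a constant. So does their own rule, which confirms their conjecture (Theorem 2). This last point is elementary.

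Section 2 recalls mean embeddings, Section 3 states the results, and Section 4 evaluates the rate in examples. Proofs are in Appendix B. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $\mathscr M$ | Mother distribution of the pairs $(P,l)$ |
| $n_1\ge\dots\ge n_n$ | Sample sizes |
| $\bar\epsilon$ | The average $\frac1n\sum_i n_i^{-1/2}$ |
| $\mathcal F$, $L$ | Class of functionals and its Lipschitz constant |
| $\varphi$, $L_\varphi$, $R_\varphi$ | Cost, its Lipschitz constant, and the risk |
| $H_j$ | Entropy bound at scale $2^{-j}$ |
| $m_j$ | Number of samples with $L/\sqrt{n_i}\le2^{-j}$ |
| $c$, $C$ | Positive universal constants, which may change between uses |

*Table 1. Notation. Logarithms are natural.*

## 2. Kernel Mean Embeddings and Their Fluctuations

Let $\mathcal P$ be the set of Borel probability measures on a separable space $\mathcal Z$. Let $k$ be a continuous positive-definite kernel with $k(z,z)\le1$, and let $\mathcal H_k$ be its reproducing kernel Hilbert space. The embedding of $P\in\mathcal P$ is $\mu_k(P)=\int k(z,\cdot)\,dP(z)$. We write $P_S$ for the empirical measure of a sample $S$. The main example is the Gaussian kernel $k(z,z')=\exp(-\gamma\|z-z'\|^2)$, $\gamma>0$, on $\mathbb R^d$.

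Weighted sums of embedding errors can be controlled without a union bound.

**Lemma 1.** *Let $S\sim P^N$ and $Y=\sqrt N\,\|\mu_k(P_S)-\mu_k(P)\|$. Then $\mathbb EY^2\le1$, and $\mathbb Ee^{tY}\le e^{t+t^2/2}$ for $t\ge0$. If $Y_1,\dots,Y_q$ are variables of this form, with any dependence, and $w_u\ge0$ are fixed, then with probability at least $1-\delta$,*
$$\sum_uw_uY_u\le\Big(1+\sqrt{2\log(1/\delta)}\Big)\sum_uw_u .$$

*Proof.* See Section B.1. ∎

## 3. A Minimax Theory of Distribution Classification

We work in the model of Lopez-Paz et al. (2015).

1. The pairs $(P_i,l_i)$, $i\le n$, are independent draws from an unknown *Mother distribution* $\mathscr M$ on $\mathcal P\times\{-1,1\}$.
2. The sizes are fixed and indexed so that $n_1\ge\dots\ge n_n\ge1$. Given the pairs, the samples $S_i\sim P_i^{n_i}$ are independent. The learner sees $(S_i,l_i)_{i\le n}$.
3. The class $\mathcal F$ consists of $L$-Lipschitz maps $\mathcal H_k\to\mathbb R$, with $L>0$. The cost $\varphi$ is $L_\varphi$-Lipschitz and satisfies $\varphi(t)\ge\mathbf 1_{t>0}$.
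4. The risk and the excess risk are
$$R_\varphi(f)=\mathbb E_{(P,l)\sim\mathscr M}\,\varphi\big(-lf(\mu_k(P))\big),\qquad \mathcal E(f)=R_\varphi(f)-\inf_{g\in\mathcal F}R_\varphi(g).$$

For $1\le N\le n_i$, let $S_i^N$ consist of the first $N$ points of $S_i$, and put
$$\ell_i^N(f)=\varphi\big(-l_if(\mu_k(P_{S_i^N}))\big),\qquad \ell_i^0(f)=0 .$$
The Rademacher complexity is $R_n(\mathcal F)=\mathbb E\sup_f|\frac1n\sum_i\zeta_if(\mu_k(P_i))|$, where the $\zeta_i$ are independent uniform signs.

We first examine the known rule (§3.1), then introduce and analyze a multilevel rule (§3.2), and finally show that its rate is optimal (§3.3).

### 3.1. Risk Bounds for the Plug-in Rule

The *plug-in rule* $\tilde f_n$ minimizes $\frac1n\sum_i\ell_i^{n_i}(f)$ over $\mathcal F$. We quote the following result for comparison only.

**Theorem 1** (Lopez-Paz et al., 2015, Theorem 3). *Suppose that $\varphi(-lf(h))\le B$ for all $f,h,l$. With probability at least $1-\delta$,*
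$$\mathcal E(\tilde f_n)\le4L_\varphi R_n(\mathcal F)+2B\sqrt{\frac{\log(2/\delta)}{2n}}+\frac{4L_\varphi L}n\sum_{i=1}^n\left(\sqrt{\frac{\mathbb E_{z\sim P_i}k(z,z)}{n_i}}+\sqrt{\frac{\log(2n/\delta)}{2n_i}}\right).$$

No sharper analysis of this rule can remove the average $\bar\epsilon=\frac1n\sum_in_i^{-1/2}$.

**Proposition 1.** *Take the Gaussian kernel and the hinge cost $\varphi(t)=\max(0,1+t)$. For any sizes, there are a Mother distribution and a class of two $1$-Lipschitz functionals, bounded by one, such that $\mathcal E(\tilde f_n)\ge\bar\epsilon/6$ with probability at least $1/8$.*

*Proof.* See Section B.2. ∎

### 3.2. From One Level to Many

Define a geometric grid of sizes by $N_u=4^un_n$ for $u\ge0$, and set $N_{-1}=0$. Let $M_u=\#\{i:n_i\ge N_u\}$. The *multilevel rule* is

$$\check f_n\in\arg\min_{f\in\mathcal F}\check R(f),\qquad \check R(f)=\sum_{u\ge0:\,M_u\ge1}\frac1{M_u}\sum_{i\le M_u}\Big(\ell_i^{N_u}(f)-\ell_i^{N_{u-1}}(f)\Big). \tag{2}$$

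Level $u$ estimates how the risk changes when the size grows from $N_{u-1}$ to $N_u$, using every sample that is large enough. The levels and weights depend only on the sizes. When the sizes are equal, (2) is the plug-in rule.

**Theorem 2.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$,*
$$\mathcal E(\check f_n)\le4L_\varphi R_n(\mathcal F)+2B\sqrt{\frac{\log(2/\delta)}{2n}}+16L_\varphi L\,\bar\epsilon\,\Big(1+\sqrt{2\log(2/\delta)}\Big).$$
*The same holds for $\tilde f_n$ with $2$ in place of $16$.*

*Proof.* See Section B.3. ∎

To go below $\bar\epsilon$, we measure the class at every scale. Fix numbers $1\le H_0\le H_1\le\cdots$. We say that $\mathcal F$ *has entropy $(H_j)$* if $|f|\le1$ on $\mu_k(\mathcal P)$ for all $f\in\mathcal F$, and the following holds. For every $j\ge0$ and every finitely supported probability measure $Q$ on $\mu_k(\mathcal P)$, at most $e^{H_j}$ balls of radius $2^{-j}$ in $L_2(Q)$ cover $\mathcal F$. If the balls can be taken in the supremum norm on $\mu_k(\mathcal P)$, we say that $\mathcal F$ has *sup-norm entropy* $(H_j)$. This second property implies the first.

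A sample of size $n_i$ determines the value of each $f$ to within about $L/\sqrt{n_i}$. Accordingly, put

$$m_j=\#\{i:n_i\ge4^jL^2\},\qquad a_j=2^{-j}\min\Big\{1,\sqrt{H_j/m_j}\Big\}, \tag{3}$$

with $a_j=2^{-j}$ when $m_j=0$. Group the scales by the size of their entropy, $G_s=\{j:2^s\le H_j<2^{s+1}\}$, and define

$$\Psi=\sum_{s\ge0}\Big(\sum_{j\in G_s}a_j^2\Big)^{1/2}. \tag{4}$$

If $H_j$ grows geometrically, $\Psi$ is of order $\sum_ja_j$. This is Dudley's entropy sum with $m_j$ in place of $n$. If $H_j$ is constant, $\Psi$ is the Euclidean norm of $(a_j)$.

Let $j_*$ be the first $j$ with $m_j\le H_j$. Finally, let $\rho_r=\min\{1,L/\sqrt{n_r}\}$ for $r\le n$ and $\rho_r=1$ for $r>n$, and put
$$\sigma^2=\sum_{r\ge1}\frac{\rho_r^2}{r^2}\le\frac1n+\sum_{r=1}^n\frac{L^2}{r^2n_r}.$$

**Theorem 3.** *Let $\mathcal F$ have entropy $(H_j)$, and let $K\ge2$ satisfy $H_{j+1}\le KH_j$ for all $j\ge\max(0,j_*-1)$. For every Mother distribution and all sizes, with probability at least $1-\delta$,*
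$$\mathcal E(\check f_n)\le CL_\varphi\Big(\sqrt K\,\Psi+\sigma\sqrt{\log(1/\delta)}\Big).$$
*Moreover $\sigma\le C\Psi$, so $\mathbb E\,\mathcal E(\check f_n)\le CL_\varphi\sqrt K\,\Psi$.*

*Proof.* See Section B.4. ∎

The growth condition holds with a constant $K$ for finite classes, for parametric classes, and for every polynomial entropy bound. The rule does not need to know $L$, $K$, $(H_j)$ or $\delta$.

### 3.3. Lower Bounds for Every Vector of Sizes

A *proper rule* is any function of the data, possibly randomized, with values in $\mathcal F$. Both rules above are proper. A lower bound needs a cost that distinguishes between the two labels. Writing $\varphi_{\rm o}(t)=(\varphi(t)-\varphi(-t))/2$, we assume that for some $\lambda>0$,

$$\varphi_{\rm o}(t)-\varphi_{\rm o}(t')\ge\lambda(t-t')\qquad(-1\le t'\le t\le1). \tag{5}$$

The hinge cost has $\lambda=1$. The logistic cost $\log_2(1+e^t)$ has $\lambda=1/(2\log2)$.

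**Theorem 4.** *Let $k$ be a Gaussian kernel on $\mathbb R^d$, let $L\ge1$, and assume (5). Fix any sizes and any sequence $1\le H_0\le H_1\le\cdots$. Suppose that at least one of the following holds:*

*(i) $d\ge160\log(2n)$;  (ii) $n_n\ge18\log(2n)$;  (iii) all sizes are equal.*

*Then there is a finite class of $L$-Lipschitz functionals with sup-norm entropy $(H_j)$ for which every proper rule $\hat f$ satisfies*
$$\sup_{\mathscr M}\mathbb E\,\mathcal E(\hat f)\ge c\lambda\Psi .$$
*If none of (i)–(iii) holds, the statement is true with $c\lambda\Psi/\log\log(16n)$ on the right.*

*Proof.* See Section B.5. ∎

Cases (ii) and (iii) include scalar cause-effect pairs, where $d=2$. The proof stores one bit per scale in each distribution, and hides the bit of scale $2^{-j}$ from all but the $m_j$ largest samples.

Theorem 1 holds for all bounded kernels and all Lipschitz classes. At that level of generality, the upper and lower bounds match with no condition on the sizes or on the growth of the entropy.

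**Corollary 1.** *Let $L\ge1$ and assume (5). For all sizes and all sequences $1\le H_0\le H_1\le\cdots$,*
$$c\lambda\Psi\le\sup_{\mathcal Z,k,\mathcal F}\ \inf_{\hat f\text{ proper}}\ \sup_{\mathscr M}\ \mathbb E\,\mathcal E(\hat f)\le CL_\varphi\Psi .$$
*The outer supremum is over the spaces and kernels of Section 2 and the $L$-Lipschitz classes with sup-norm entropy $(H_j)$.*

*Proof.* See Section B.6. ∎

## 4. Examples

**Consistency.** Fix $L$ and $(H_j)$. We have $\max_ja_j\le\Psi\le\sum_ja_j$ and $a_j\le2^{-j}$. Hence $\Psi\to0$ exactly when $m_j\to\infty$ for every $j$. Uniform consistency is therefore possible exactly when, for every $N$, the *number* of samples larger than $N$ tends to infinity. By Proposition 1, the plug-in rule needs the *fraction* of such samples to tend to one.

**Finite classes.** If $\log|\mathcal F|\le H$ with $1\le H\le n$, take $H_j=H$. Equation (7) below gives

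$$\Psi^2\asymp\frac Hn+H\sum_{H\le r\le n}\frac{\min\{1,L^2/n_r\}}{r^2}. \tag{6}$$

The $r$-th largest sample enters with weight $r^{-2}$, whereas (1) weights all samples alike.

**Polynomial entropy.** Take $L=1$, $H_j=2^{pj}$ with $p>0$, and $n_i=\lfloor(n/i)^\kappa\rfloor$ with $\kappa>0$. Then $m_j=\lfloor n4^{-j/\kappa}\rfloor$. With $q=p+2/\kappa$, the rate $\Psi$ has order $n^{-1/2}$ if $q<2$, order $n^{-1/2}\log n$ if $q=2$, and order $n^{-1/q}$ if $q>2$. In all three cases $\bar\epsilon\ge2/(2+\kappa)$.

| Sizes | Class | Bound of Theorem 1 | Minimax rate |
|---|---|---|---|
| all equal to $N$ | finite | $n^{-1/2}+\sqrt{\log n/N}$ | $n^{-1/2}+N^{-1/2}$ |
| $\sqrt n$ of size $n$, the rest of size $\sqrt n$ | finite | $n^{-1/4}\sqrt{\log n}$ | $n^{-1/2}$ |
| $n_i=\lfloor n/i\rfloor$ | finite | does not vanish | $\sqrt{\log n/n}$ |
| $n_i=\lfloor n/i\rfloor$ | $H_j=2^{pj}$ | does not vanish | $n^{-1/(2+p)}$ |

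*Table 2. Orders of magnitude for $L=1$. Finite classes have fixed cardinality.*

In the second and third rows, applying Theorem 1 to the best subset of the samples still gives no better than $n^{-1/4}$.

**Linear classifiers.** For the Gaussian kernel on $[0,1]^d$, the unit ball of linear functionals has sup-norm entropy $H_j=O((1+j)^{d+1})$ (Zhou, 2002). For the sizes in the second and third rows, Theorem 3 then gives $n^{-1/2}$ up to logarithms.

## 5. Future Work

Several questions remain open. The objective (2) has negative weights, so it need not be convex, and we have not studied its computation. Our lower bound concerns proper rules and the worst class of a given entropy, and particular classes may allow faster rates. In fixed dimension, a factor $\log\log n$ separates our bounds when the sizes are unequal and some are below $18\log(2n)$. Finally, Theorem 3 uses the fact that the sizes do not depend on the pairs $(P_i,l_i)$. Informative sizes would need a different analysis.

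## A. Measurability and Standard Tools

We give $\mathcal P$ the weak topology, for which $\mu_k$ is measurable (Lopez-Paz et al., 2015, Lemma 2). As usual, we assume that suprema over $\mathcal F$ are measurable and that measurable minimizers exist. An approximate minimizer adds its optimization error to our bounds.

We use symmetrization, contraction and bounded differences as in Boucheron et al. (2013). We also use the *maximal inequality*: for a finite set $V\subset\mathbb R^n$ and a vector $\zeta$ of independent uniform signs,
$$\mathbb E\max_{v\in V}|\langle\zeta,v\rangle|\le\sqrt{2\log(2|V|)}\,\max_{v\in V}|v|_2 .$$
The sub-Gaussian norm is denoted by $\|\cdot\|_{\psi_2}$. It satisfies $\mathbb EX^2\le C\|X\|_{\psi_2}^2$, and $\mathbb Ee^{tX}\le\exp(Ct^2\|X\|_{\psi_2}^2)$ for centered $X$ (Vershynin, 2018, Section 2.5). For divergences, we use $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ and the fact that $1+\chi^2$ is multiplicative over products (Tsybakov, 2009, Section 2.4). The $\chi^2$-divergence between random signs with means $u$ and $u'$ is $(u-u')^2/(1-u'^2)$.

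## B. Proofs

Throughout, $\bar n_i$ is the largest grid value $N_u$ that is at most $n_i$, so $n_i/4<\bar n_i\le n_i$. We set $\bar n_i=0$ for $i>n$.

### B.1. Lemma 1

The difference $\mu_k(P_S)-\mu_k(P)$ averages $N$ independent centered vectors, each with second moment at most one. Thus $\mathbb EY^2\le1$. Changing one observation moves $Y$ by at most $2/\sqrt N$, so bounded differences give $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2/2}$. This proves the bound on $\mathbb Ee^{tY}$. By Jensen's inequality, every convex combination of the $Y_u$ obeys the same bound. Markov's inequality with $t=\sqrt{2\log(1/\delta)}$ finishes the proof. By conditioning, the lemma also holds when the measures are random. ∎

### B.2. Proposition 1

Choose $z,z'$ with $k(z,z')=1/2$, so that $\|k(z,\cdot)-k(z',\cdot)\|=1$. Let $P_0$ be uniform on $\{z,z'\}$, and let $\mathscr M$ be the point mass at $(P_0,+1)$. Take
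$$f_0(h)=-\min\{1,\|h-\mu_k(P_0)\|\},\qquad f_1\equiv-\bar\epsilon/6 .$$
Then $\mathcal E(f_1)=\bar\epsilon/6$. Let $\hat p_i$ be the frequency of $z$ in $S_i$, and let $W=\frac1n\sum_i|\hat p_i-\frac12|$. The plug-in rule selects $f_1$ whenever $W>\bar\epsilon/6$.

Khintchine's inequality $\mathbb E|\sum_{t\le N}\zeta_t|\ge\sqrt{N/2}$ gives $\mathbb EW\ge\bar\epsilon/\sqrt8$. Minkowski's inequality gives $\mathbb EW^2\le\bar\epsilon^2/4$. By the Paley–Zygmund inequality, $W>\mathbb EW/2>\bar\epsilon/6$ with probability at least $1/8$. ∎

### B.3. Theorem 2

Let $\ell_i(f)=\varphi(-l_if(\mu_k(P_i)))$ and $\hat R=\frac1n\sum_i\ell_i$. Since $\check f_n$ minimizes $\check R$,
$$\mathcal E(\check f_n)\le\sup_f(R_\varphi-\hat R)+\sup_f(\hat R-R_\varphi)+2\sup_f|\check R-\hat R| .$$
By symmetrization and contraction, each of the first two suprema has mean at most $2L_\varphi R_n(\mathcal F)$. Their sum has bounded differences $2B/n$. With probability at least $1-\delta/2$, it is therefore at most the sum of the first two terms of the theorem.

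For the last supremum, telescoping gives
$$\check R-\hat R=\frac1n\sum_i\big(\ell_i^{\bar n_i}-\ell_i\big)+\sum_{u\ge1:\,M_u\ge1}\Big(\frac1{M_u}-\frac1n\Big)\sum_{i\le M_u}\big(\ell_i^{N_u}-\ell_i^{N_{u-1}}\big).$$
We have $\sup_f|\ell_i^N-\ell_i|\le L_\varphi LY/\sqrt N$, with $Y$ as in Lemma 1. Hence $\sup_f|\check R-\hat R|$ is at most $L_\varphi L$ times a weighted sum of such variables. The total weight is at most
$$\frac1n\sum_i\bar n_i^{-1/2}+3\sum_{u\ge1}\Big(1-\frac{M_u}n\Big)N_u^{-1/2}=\frac1n\sum_i\Big(\bar n_i^{-1/2}+3\sum_{u:\,N_u>\bar n_i}N_u^{-1/2}\Big)=\frac4n\sum_i\bar n_i^{-1/2}\le8\bar\epsilon .$$
Apply Lemma 1 with $\delta/2$. For the plug-in rule the argument is the same, and the total weight is $\bar\epsilon$. ∎

### B.4. Theorem 3

We first compare $\sigma$ with $\Psi$. The inequality $m_j<r$ holds exactly when $r>n$ or $2^{-j}<L/\sqrt{n_r}$. Thus $\sum_{j:m_j<r}4^{-j}\asymp\rho_r^2$. For $H\ge1$ we also have $\min\{1,H/m_j\}\asymp H\sum_{r\ge H,\,r>m_j}r^{-2}$. Exchanging sums gives

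$$\sum_{j\ge0}4^{-j}\min\{1,H/m_j\}\asymp H\sum_{r\ge H}\frac{\rho_r^2}{r^2}. \tag{7}$$

With $H=1$, this yields $\sigma^2\le C\sum_ja_j^2\le C\Psi^2$.

Replacing $\varphi$ by $(\varphi-\varphi(0))/L_\varphi$ does not change $\check f_n$. We may therefore assume that $\varphi$ is $1$-Lipschitz and that all losses lie in $[-1,1]$. If $j_*=0$, then $\Psi\ge1$ and the claim is trivial. So assume $j_*\ge1$. We have $\mathcal E(\check f_n)\le2Z$, where $Z=\sup_f|\check R(f)-R_\varphi(f)|$.

**Step 1: one term per sample.** For $1\le m\le n$, let $\check R^{(m)}$ be the part of (2) formed by the levels with $N_u\le\bar n_m$. In particular, $\check R^{(1)}=\check R$. For arrays $v=(v_{ir})$ indexed by $i\le n$ and $r\ge\max(i,m)$, define
$$(Tv)_i=\sum_r\frac{v_{ir}}{r(r+1)},\qquad\|v\|^2=\sum_{i,r}i^{-1/2}r^{-5/2}v_{ir}^2 .$$
Cauchy–Schwarz and $\sum_{r\ge i}r^{-3/2}\le3i^{-1/2}$ give the first inequality below. The other two follow by comparison with integrals.

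$$|Tv|_2^2\le3\|v\|^2,\qquad\sum_{i\le r}i^{-1/2}r^{-5/2}\le\frac2{r^2},\qquad\sum_{r\ge t}\frac1{r^2}\le\frac2t\quad(t\ge1). \tag{8}$$

Substitute $1/M_u=\sum_{r\ge M_u}1/(r(r+1))$ into $\check R^{(m)}$. A pair $(i,r)$ collects the levels with $\max(i,m)\le M_u\le r$. These are the levels with $\bar n_{r+1}<N_u\le\bar n_{\max(i,m)}$, and their terms telescope. Thus

$$\check R^{(m)}(f)=\sum_{i=1}^n(T\Delta(f))_i,\qquad\Delta_{ir}(f)=\ell_i^{\bar n_{\max(i,m)}}(f)-\ell_i^{\bar n_{r+1}}(f). \tag{9}$$

The $i$-th summand depends only on $(S_i,l_i)$. Let $U_{ir}=\sup_f|\Delta_{ir}(f)|$, so that $U_{ir}\le2$. For $r<n$ we also have $U_{ir}\le2L(Y+Y')/\sqrt{n_{r+1}}$, with $Y,Y'$ as in Lemma 1. Consequently,

$$\|U_{ir}\|_{\psi_2}\le C\rho_{r+1}. \tag{10}$$

**Step 2: concentration.** Take $m=1$ and $W_i=(TU)_i$. By (10), the triangle inequality and (8),
$$\sum_i\|W_i\|_{\psi_2}^2\le C\sum_r\rho_{r+1}^2/r^2\le C\sigma^2 .$$
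Replacing $(S_i,l_i)$ by an independent copy changes $Z$ by at most $W_i+W_i'$, where $W_i'$ is computed from the copy. Hence the $i$-th Doob martingale difference of $Z$ is bounded in absolute value by $W_i+\mathbb EW_i$. Since $W_i$ is independent of the earlier samples, this difference has conditional sub-Gaussian norm at most $C\|W_i\|_{\psi_2}$. Iterating the bound on conditional moment generating functions gives $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{Ct^2\sigma^2}$. So, with probability at least $1-\delta$,
$$Z\le\mathbb EZ+C\sigma\sqrt{\log(1/\delta)} .$$
It remains to prove that $\mathbb EZ\le C\sqrt K\Psi$.

**Step 3: the top levels.** From now on, take $m=m_{j_*-1}$ and $\varepsilon=2^{-j_*}$. Then
$$m>H_{j_*-1},\qquad\varepsilon=a_{j_*}\le\Psi,\qquad L/\sqrt{\bar n_m}\le4\varepsilon .$$
By Lemma 1,
$$\mathbb E\sup_f|\check R-\check R^{(m)}|\le\sum_{u:\,N_u>\bar n_m}3L/\sqrt{N_u}\le12\varepsilon .$$
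The mean of $\ell_i^N(f)$ does not depend on $i$. So $\mathbb E\check R^{(m)}(f)$ telescopes to $\mathbb E\ell_1^{\bar n_m}(f)$, which is within $4\varepsilon$ of $R_\varphi(f)$. Symmetrizing the independent summands in (9), we obtain

$$\mathbb EZ\le16\varepsilon+2\,\mathbb E\sup_f|\langle\zeta,T\Delta(f)\rangle| . \tag{11}$$

**Step 4: one net per scale.** Put $t_j=m_j$ for $j<j_*$, and $t_j=K^{j-j_*+1}m$ for $j\ge j_*$. The growth condition gives $H_j\le t_j$ for $j\ge j_*-1$. Let $\Pi_j$ set to zero the entries of an array with $r<t_j$. Note that $\Pi_{j_*-1}$ is the identity.

Condition on the data. The quantity $|\Delta_{ir}(f)-\Delta_{ir}(f')|$ is at most the sum of $|f-f'|$ over at most two empirical embeddings. By (8),
$$\|\Pi_j(\Delta(f)-\Delta(f'))\|^2\le\int(f-f')^2\,d\nu_j$$
for a finitely supported measure $\nu_j$ on $\mu_k(\mathcal P)$ of mass at most $16/t_j$. Cover $\mathcal F$ at radius $2^{-j}$ for the normalized measure, and pick a member of $\mathcal F$ in each ball that meets it. This gives a map $\pi_j:\mathcal F\to\mathcal F$ with at most $e^{H_j}$ values such that

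$$\|\Pi_je_j(f)\|\le8\cdot2^{-j}/\sqrt{t_j},\qquad\text{where }e_j(f)=\Delta(f)-\Delta(\pi_jf). \tag{12}$$

We split $\Delta(f)=e_{j_*-1}(f)+\Delta(\pi_{j_*-1}f)$ in (11) and bound the two parts in turn.

**Step 5: fine scales.** For $j\ge j_*-1$, let $\Gamma_j=\mathbb E_\zeta\sup_f|\langle\zeta,T\Pi_je_j(f)\rangle|$, and write
$$\Pi_je_j=(\Pi_j-\Pi_{j+1})e_j+\Pi_{j+1}(e_j-e_{j+1})+\Pi_{j+1}e_{j+1}.$$
By (12), the first two arrays on the right have norm at most $12\cdot2^{-j}/\sqrt{t_j}$.

The first array involves only indices $i\le r<t_{j+1}$. By Cauchy–Schwarz and (8), it contributes at most $C2^{-j}\sqrt{t_{j+1}/t_j}$.

The second array depends on $f$ only through $(\pi_jf,\pi_{j+1}f)$, so it takes at most $e^{2t_{j+1}}$ values. The maximal inequality gives the same bound for it.

Hence $\Gamma_j\le\Gamma_{j+1}+C\sqrt K2^{-j}$. Also $\Gamma_j\le8\sqrt{3n}\,2^{-j}$, which tends to zero. Summing over $j$ gives $\Gamma_{j_*-1}\le C\sqrt K\varepsilon$.

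**Step 6: coarse scales.** For $0\le j<j_*$, let
$$\omega_j^2=\sum_{u=j}^{j_*-1}\frac{4^{-u}}{m_u},\qquad V_j=\frac{8\cdot2^{-j}}{\sqrt{m_j}}+2\|U-\Pi_jU\| .$$
By (12), $\|e_j(f)\|\le V_j$ for all $f$. If $m_{u+1}\le r<m_u$, then $\rho_{r+1}\le2^{-u}$. So (8) and (10) give
$$\mathbb E\|U-\Pi_jU\|^2\le C\sum_{u=j}^{j_*-2}\frac{4^{-u}}{m_{u+1}}\le C\omega_j^2 ,$$
and therefore $\mathbb EV_j\le C\omega_j$.

Set $e_{-1}(f)=\Delta(f)$ and $V_{-1}=\|U\|$. Since $\|\Pi_0U\|^2\le16/m_0$, we have $\mathbb EV_{-1}\le C\omega_0$. For $1\le j<j_*$, the inequality $m_{j-1}\ge m_j$ gives $\omega_{j-1}^2\le5\omega_j^2$. Thus $\mathbb EV_{j-1}\le C\omega_j$ for all $0\le j<j_*$.

The nonempty sets $G_s\cap[0,j_*)$ are consecutive intervals $[j_s^-,j_s^+]$. Summing over them,
$$\Delta(\pi_{j_*-1}f)=\sum_s\big(e_{j_s^--1}(f)-e_{j_s^+}(f)\big).$$
Given the data, the $s$-th term takes at most $\exp(2^{s+2})$ values and has norm at most $V_{j_s^--1}+V_{j_s^+}$. By the maximal inequality, its contribution to (11) is at most $C2^{s/2}\omega_{j_s^-}$.

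Let $A_s=(\sum_{j\in G_s}a_j^2)^{1/2}$. For $u<j_*$ we have $4^{-u}/m_u=a_u^2/H_u$, so $\omega_{j_s^-}\le\sum_{s'\ge s}2^{-s'/2}A_{s'}$. The coarse scales thus contribute at most
$$C\sum_s\sum_{s'\ge s}2^{(s-s')/2}A_{s'}\le C\Psi .$$
With (11) and Step 5, this proves $\mathbb EZ\le C\sqrt K\Psi$. ∎

### B.5. Theorem 4

For a set $J$ of scales, let $\Psi(J)$ be the sum (4) restricted to $j\in J$. This set function is monotone and subadditive, and $\Psi\le\Psi([0,j_*))+2a_{j_*}$.

Replace $H_j$ by $\min(H_j,n)$. This only strengthens the entropy requirement. It does not change $j_*$, the numbers $a_j$, or the values $H_j$ with $j<j_*$. The original $\Psi$ is therefore at most three times the new $\Psi([0,j_*])$. From now on we assume $H_j\le n$, and we bound the risk from below in terms of $\Psi([0,j_*])$.

Let $s(j)=\lfloor\log_2H_j\rfloor$ and $h_s=\max(1,2^{s-1})$. Then $h_0+\dots+h_s=2^s$, and $h_{s(j)}\le n$.

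Consider a random measure $P$ with finitely many values, and mutually independent variables $\alpha_j,\beta_j$ ($j\in J$) that are functions of $P$. Here $\alpha_j$ is uniform on $\{1,\dots,h_{s(j)}\}$ and $\beta_j$ is a uniform sign. Write $X_{jb}=\beta_j\mathbf 1\{\alpha_j=b\}$. We call $J\subseteq[0,j_*]$ *admissible* if such objects exist with two properties.

- **Separation.** Two values of $P$ that differ in $(\alpha_j,\beta_j)$ have embeddings at distance at least $2^{-j}/(48L)$.
- **Hiding.** If $S_i\sim P^{n_i}$, then $\sum_{i>m_j}\mathbb E\big[(\mathbb E[X_{jb}\mid S_i])^2\big]\le1/100$ for all $j\in J$ and all $b$.

**Lemma 2.** *Let $D=\lceil22\log(142n)\rceil$. A set $J\subseteq[0,j_*]$ is admissible in each of the following cases:*

*(a) $m_j=n$ for all $j\in J$;*

*(b) $J$ has one element;*

*(c) all elements of $J$ have the same parity, and either $d\ge D$, or $4^jL^2\ge D/9$ for all $j\in J$.*

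**Lemma 3.** *If $J$ is admissible, there is a finite $L$-Lipschitz class with sup-norm entropy $(H_j)$ for which every proper rule has $\sup_{\mathscr M}\mathbb E\,\mathcal E(\hat f)\ge\lambda\Psi(J)/38400$.*

These lemmas imply the theorem. Note that $D\le160\log(2n)$. We split $[0,j_*]$ into admissible sets as follows.

- In case (i), use the two parity classes.
- In case (ii), every scale with $m_j<n$ has $4^jL^2>n_n\ge D/9$. One set of type (a) and two of type (c) suffice.
- In case (iii), $m_j=n$ for $j<j_*$. Use $[0,j_*)$ and $\{j_*\}$.
- In general, use two sets of type (c), and one singleton for each $j$ with $4^jL^2<D/9$. This makes at most $C\log\log(16n)$ sets.

By subadditivity, it is enough to apply Lemma 3 to the set with the largest $\Psi(J)$. ∎

#### Proof of Lemma 2

We use two facts. First, any finite number of points of $\mathbb R^d$ can be placed so far apart that their Gaussian Gram matrix is at least $I/2$. For measures on such *remote points*,

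$$\|\mu_k(P)-\mu_k(P')\|^2\ge\frac12\sum_z(P(z)-P'(z))^2 . \tag{13}$$

Second, for each $D'\ge1$ there is a *code* in $\{-1,1\}^{D'}$ with at least $e^{D'/8}$ words and pairwise Hamming distances at least $D'/4$. This is the Gilbert–Varshamov argument. The Hamming balls of radius $D'/4$ around a maximal such set cover the cube, and each has relative size at most $e^{-D'/8}$ by Hoeffding's inequality.

Recall also that $i>m_j$ means $n_i<4^jL^2$.

**Case (a).** Using remote points, let $P$ give mass $2^{-j-1}$ to $z_{j,\alpha_j,\beta_j}$ for each $j\in J$, and the remaining mass to one further point. Separation follows from (13) and $L\ge1$. Hiding is vacuous.

**Case (b).** We match moments, as in lower bounds for binomial mixtures (Tian et al., 2017). Let $J=\{j\}$, $N=\lfloor4^jL^2\rfloor$ and $D'=40N$, and take a code of length $D'$. There are at most $(40e)^N<e^{5N}$ multilinear monomials of degree at most $N$, which is fewer than the number of words. So some nonzero signed measure on the code annihilates all of them, including the constant. Its normalized positive and negative parts $\nu_+$ and $\nu_-$ have disjoint supports, and they agree on all polynomials of degree at most $N$.

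Draw $\alpha_j$ and $\beta_j$, and then $x\sim\nu_{\beta_j}$. Let $P$ be uniform on the remote points $z_{\alpha_j,t,x_t}$, $t\le D'$. Two values of $P$ with different $(\alpha_j,\beta_j)$ differ by $1/D'$ at no fewer than $D'/2$ points. By (13), their squared distance is at least $1/(160N)$, which gives separation.

Given $\alpha_j$, the probability of any sample of size at most $N$ is a polynomial in $x$ of degree at most $N$. So for $i>m_j$, the pair $(\alpha_j,S_i)$ is independent of $\beta_j$. Hence $\mathbb E[X_{jb}\mid S_i]=0$.

**Case (c).** We superpose codewords at geometrically decreasing amplitudes, as in Cover (1972). We then extract the bits by random hashing, as in privacy amplification (Bennett et al., 1995).

We first construct measures $Q_y$, indexed by a cube in $\mathbb R^D$, such that

$$\|\mu_k(Q_y)-\mu_k(Q_{y'})\|\ge\frac{|y-y'|_2}{2\sqrt D},\qquad1+\chi^2(Q_y\|Q_{y'})\le e^{2|y-y'|_2^2}. \tag{14}$$

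If $d\ge D$, the cube is $|y|_\infty\le1/2$. Let $Q_y$ be the law of $(\gamma D)^{-1/2}(v_1,\dots,v_D,0,\dots,0)$, where the $v_t$ are independent signs with means $y_t$. On these points, the kernel equals $e^{-2}\exp(2\langle v,v'\rangle/D)$. Every term of the exponential series is a positive-definite kernel. Keeping only the linear term bounds the squared distance below by $2e^{-2}|y-y'|_2^2/D$, and $2e^{-2}>1/4$. The second part of (14) follows from $1+\chi^2=\prod_t\big(1+(y_t-y_t')^2/(1-y_t'^2)\big)$.

If $d<D$, the cube is $|y|_\infty\le1/(2\sqrt D)$. Let $Q_y$ give masses $(1\pm\sqrt Dy_t)/(2D)$ to remote points $z_t^\pm$, $t\le D$. Then (14) follows from (13) and from $\chi^2=\sum_t(y_t-y_t')^2/(1-Dy_t'^2)$.

*The random measure.* Take a code of length $D$, and a subset $\mathcal C$ whose size is a power of two with $|\mathcal C|\ge e^{D/8}/2\ge2n$. Draw independent uniform words $x_j\in\mathcal C$ for $j\in J$, and set
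$$P=Q_y,\qquad y=\sum_{j\in J}w_jx_j,\qquad w_j=\frac{2^{-j}}{8L}.$$
Successive amplitudes decrease by a factor of at least four, so $\sum_jw_j\le2^{-\min J}/(6L)$. By the hypothesis of (c), the vector $y$ and all the vectors $y-w_jx_j$ lie in the cube.

*Separation.* Distinct words have Euclidean distance between $\sqrt D$ and $2\sqrt D$. If two choices of words first differ at scale $j$, then
$$|y-y'|_2\ge w_j\sqrt D-\tfrac23w_j\sqrt D=\tfrac13w_j\sqrt D .$$
By (14), their embeddings are at distance at least $w_j/6=2^{-j}/(48L)$. So $P$ determines the words, and separation holds whenever $(\alpha_j,\beta_j)$ is a function of $x_j$.

*Hiding.* Fix $j$ and $i>m_j$, and let $\hat x(S_i)$ be any guess of $x_j$. Condition on the other words, and let $y_0=y-w_jx_j$. For every $x\in\mathcal C$, (14) gives
$$1+\chi^2\big(Q_{y_0+w_jx}^{n_i}\,\big\|\,Q_{y_0}^{n_i}\big)\le e^{2n_iw_j^2D}\le e^{D/32}.$$
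Two applications of Cauchy–Schwarz show that the guess is correct with probability at most
$$\frac{e^{D/64}}{|\mathcal C|}\sum_{x\in\mathcal C}Q_{y_0}^{n_i}(\hat x=x)^{1/2}\le\frac{e^{D/64}}{\sqrt{|\mathcal C|}}\le\sqrt2\,e^{-3D/64}\le\frac1{100n}.$$
Let $p_i(x)=\Pr(x_j=x\mid S_i)$. Taking $\hat x$ to maximize $p_i$ gives
$$\mathbb E\sum_xp_i(x)^2\le\mathbb E\max_xp_i(x)\le\frac1{100n}.$$

Split $\mathcal C$ into $h_{s(j)}$ equal cells, and split each cell into pairs. Let $\alpha_j$ be the cell of $x_j$. Give the two words of each pair opposite signs, and let $\beta_j$ be the sign of $x_j$. For every such assignment, $(\alpha_j,\beta_j)$ has the required law.

Now orient the pairs independently at random. This does not affect $p_i$. The average of $\sum_b(\mathbb E[X_{jb}\mid S_i])^2$ over the orientations is
$$\sum_{\text{pairs }\{x,x'\}}(p_i(x)-p_i(x'))^2\le\sum_xp_i(x)^2 .$$
Take expectations and sum over $i>m_j$. The result is at most $1/100$, so some orientation has the hiding property. Choose one for each $j$. ∎

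#### Proof of Lemma 3

We use Assouad's method (Tsybakov, 2009, Section 2.7), with one block of unknown signs shared by all the scales of a group. Let $J_s=J\cap G_s$ and $A_s=(\sum_{j\in J_s}a_j^2)^{1/2}$. Below, $s$ ranges over the nonempty $J_s$.

**Step 1: signal strengths.** Put $q_j=2^ja_j\le1$ and $\theta_j=q_ja_j/(100A_{s(j)})$. We claim that

$$\sum_{j\in J_s}2^{-j}\theta_j=\frac{A_s}{100},\qquad\sum_{j\in J_s}m_j\theta_j^2\le\frac{h_s}{2500},\qquad\sum_{j\in J}\theta_j\le\frac12 . \tag{15}$$

The first relation is immediate. The second follows from $m_jq_j^2\le H_j<2^{s+1}\le4h_s$.

For the third, let $\bar q_s=\max_{j\in J_s}q_j$. For an integer $t\ge0$, consider the $j\in J_s$ with $2^{-t-1}\bar q_s<q_j\le2^{-t}\bar q_s$. If $j'$ is the smallest of them, their terms $a_j$ sum to at most $4a_{j'}\le4A_s$. Summing over $t$ gives $\sum_{j\in J_s}\theta_j\le8\bar q_s/100$.

At most one $J_s$ contains $j_*$, and for it we use $\bar q_s\le1$. Every other $J_s$ consists of scales with $m_j\ge m_{j_*-1}>H_{j_*-1}$. For these groups, $s\le s(j_*-1)$ and $\bar q_s^2\le2^{s+1-s(j_*-1)}$. Hence
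$$\sum_s\bar q_s\le1+\frac{\sqrt2}{1-2^{-1/2}}<6,$$
and (15) follows.

**Step 2: the Mother distributions.** For a sign array $\tau=(\tau_{sb})_{s,\,b\le h_s}$, put $\beta_j^\tau=\tau_{s(j),\alpha_j}\beta_j$. For each $\tau$, these are independent uniform signs. Under $\mathscr M_\tau$, the measure $P$ has the law given by admissibility, and
$$\mathbb E[l\mid P]=\sum_{j\in J}\theta_j\beta_j^\tau\in[-\tfrac12,\tfrac12].$$

**Step 3: the class.** On the embeddings of the values of $P$, define
$$g_\tau(\mu_k(P))=\frac1{192}\sum_{j\in J}2^{-j}\beta_j^\tau .$$
If $j$ is the first scale at which two values of $P$ differ in $(\alpha_j,\beta_j)$, then $g_\tau$ differs between them by at most $4\cdot2^{-j}/192$. By separation, $g_\tau$ is $L$-Lipschitz. Extend it to $\mathcal H_k$ by the truncated McShane formula
$$g_\tau(h)=\min\Big\{1,\ \min_P\big[g_\tau(\mu_k(P))+L\|h-\mu_k(P)\|\big]\Big\}.$$
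The extension is $L$-Lipschitz and has values in $[-1,1]$. It does not increase the sup-norm distance between two functions $g_\tau$ and $g_{\tau'}$.

By (5), $t\mapsto\varphi_{\rm o}^{-1}(\lambda t)$ is a $1$-Lipschitz map of $[-1,1]$ into itself. Let $f_\tau=\varphi_{\rm o}^{-1}(\lambda g_\tau)$, and let $\mathcal F$ consist of all the $f_\tau$.

Fix any $j\ge0$. If $\tau$ and $\tau'$ agree on all blocks $s\le s(j)$, then $\beta_u^\tau=\beta_u^{\tau'}$ for $u\le j$, and so $\|f_\tau-f_{\tau'}\|_\infty\le2^{-j}$. These blocks contain at most $2^{s(j)}\le H_j$ signs. Thus $\mathcal F$ has sup-norm entropy $(H_j)$.

**Step 4: the excess risk.** We have
$$\varphi(-lf_{\tau'})=\tfrac12\big(\varphi(f_{\tau'})+\varphi(-f_{\tau'})\big)-\lambda\,l\,g_{\tau'} .$$
The law of $g_{\tau'}(\mu_k(P))$ does not depend on $\tau'$, so neither does the mean of the first term. Under $\mathscr M_\tau$, for $j\in J_s$,
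$$\mathbb E[l\beta_j^{\tau'}]=\frac{\theta_j}{h_s}\sum_b\tau_{sb}\tau'_{sb}.$$
Hence $f_\tau$ minimizes the risk, and (15) gives

$$\mathcal E(f_{\tau'})=\frac\lambda{9600}\sum_s\frac{A_s}{h_s}\,\#\{b:\tau'_{sb}\ne\tau_{sb}\}. \tag{16}$$

**Step 5: testing one sign.** Let $\tau$ and $\tau'$ differ only at $(s,b)$. Each $S_i$ has the same law under $\mathscr M_\tau$ and $\mathscr M_{\tau'}$. The two conditional means of $l_i$ given $S_i$ lie in $[-\frac12,\frac12]$, and they differ by $\pm2\,\mathbb E[\sum_{j\in J_s}\theta_jX_{jb}\mid S_i]$. The divergence between the two laws of the data therefore satisfies
$$\mathrm{KL}\le\frac{16}3\sum_{i=1}^n\mathbb E\Big[\Big(\mathbb E\Big[\sum_{j\in J_s}\theta_jX_{jb}\,\Big|\,S_i\Big]\Big)^2\Big].$$

Split the inner sum according to whether $i\le m_j$ or $i>m_j$. The $X_{jb}$ are orthogonal in $j$ and have second moment $1/h_s$. By Jensen's inequality, the first part has second moment at most $\sum_{j:\,i\le m_j}\theta_j^2/h_s$. By Cauchy–Schwarz and (15), the square of the second part is at most $\frac12\sum_{j:\,i>m_j}\theta_j(\mathbb E[X_{jb}\mid S_i])^2$. Summing over $i$, and using (15) and hiding,
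$$\mathrm{KL}\le\frac{32}3\Big(\frac1{2500}+\frac1{400}\Big)<\frac12 .$$
The total variation distance is thus at most $1/2$.

A proper rule returns some $f_{\hat\tau}$. Under a uniform prior on $\tau$, the last bound gives $\Pr(\hat\tau_{sb}\ne\tau_{sb})\ge1/4$ for every $(s,b)$. By (16), the average excess risk is at least $\lambda\sum_sA_s/38400=\lambda\Psi(J)/38400$. ∎

### B.6. Corollary 1

The lower bound is case (i) of Theorem 4. The upper bound is trivial if $j_*=0$, so assume $j_*\ge1$.

Choose $\mathcal F'\subseteq\mathcal F$ with at most $e^{H_{j_*-1}}$ elements, such that every $f\in\mathcal F$ is within $4\cdot2^{-j_*}\le4\Psi$ of $\mathcal F'$ in the supremum norm. Restricting to $\mathcal F'$ raises the best risk by at most $4L_\varphi\Psi$.

The class $\mathcal F'$ has entropy $H_j'=\min(H_j,H_{j_*-1})$. This sequence is constant from $j_*-1$ on, and the first $j$ with $m_j\le H'_j$ is at least $j_*$. So Theorem 3 applies to $\mathcal F'$ with $K=2$. The value of (4) for $(H_j')$ is at most $\Psi+\sum_{j\ge j_*}2^{-j}\le3\Psi$. Hence the multilevel rule over $\mathcal F'$ has expected excess risk at most $CL_\varphi\Psi$ relative to $\mathcal F$. ∎
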